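# How Many Relations Does the Exact Phase Transition of Model RB Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Model RB of Xu and Li gives a fresh random relation to each of its $rn\ln n$ constraints and has an exact phase transition at $r=r_{cr}$. We determine how far this supply of relations can be cut. Constraints are placed on distinct scopes and draw from a common list of $L$ relations, with $L$ at most polynomial in $n$. The arity $k\ge2$, the domain exponent $\alpha>0$ and the tightness $0<p<1$ are arbitrary constants.

If the list is generated as in Model RB, then $(r_{cr}+o(1))\ln n$ relations are necessary and sufficient to keep the transition at $r_{cr}$. If constant tuples are removed, the critical order of $L$ drops to $\ln\ln n$, and for $L=o(\ln\ln n)$ the transition moves to $(1+o(1))r_{cr}\ln\ln n/((k-1)L)$. Over all lists of quasirandom relations, the minimum is exactly $\lceil 1/(2p)\rceil$ for $k=2$ and $1$ for $k\ge3$.

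## 1. Introduction

Phase transitions have been a standard source of hard test instances since the experiments of Cheeseman, Kanefsky and Taylor (1991). For the constraint satisfaction problem (CSP), Achlioptas et al. (1997) found that the usual random models are, for most parameters, trivially unsatisfiable in the limit. Xu and Li (2000) repaired this with Model RB. It has $n$ variables, domains of size $n^\alpha$, and $rn\ln n$ constraints of arity $k$, each forbidding a random fraction $p$ of the tuples. They located its transition at
$$r_{cr}=-\frac{\alpha}{\ln(1-p)},$$
assuming $\alpha>1/k$ and $k\ge1/(1-p)$. Liu, Xu and Zhou (2020) weakened both assumptions. These proofs use an independent relation for every constraint. The generator of Xu and Zhou (2023) starts from one table, but it permutes the values afresh for every constraint.

In applications, a few relations are usually reused throughout an instance, and several random models of this kind have been studied over fixed domains. Achlioptas and Naor (2005) treated graph colouring. Connamacher and Molloy (2012) found an exact threshold for uniquely extendible constraints. Hatami and Molloy (2008) proved that many homomorphism problems have sharp thresholds, without locating them. The closest work is that of Gunderson and Nir (2022), whose single binary relation is a doubly regular tournament of fixed order. For large orders, their second moment argument reaches a fraction of about $\ln2$ of the first moment bound. We know of no earlier result on the number of relations that Model RB needs.

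In this paper we give lower and upper bounds on that number for random relations, for random relations without constant tuples, and for the best quasirandom relations. The three answers have orders $\ln n$, $\ln\ln n$ and $1$.

Both halves of the original proof must be replaced once relations are shared. An assignment that uses few values can satisfy a random constraint with probability far above $1-p$, and this is the source of our lower bounds. Also, two assignments that differ at every variable can be perfectly correlated, so the similarity number of Xu and Li no longer controls the second moment. We replace it with the size of a *core*, which we bound by a list-decoding argument.

## 2. Definitions and Notations

Fix $k\ge2$, $\alpha>0$ and $0<p<1$, and put $q=1-p$. There are $n$ variables with a common domain $D$ of size $d=n^{\alpha+o(1)}$. A *relation* is a set $R\subseteq D^k$ of allowed tuples. A *language* is a list $\Gamma$ of $L$ relations, and may depend on $n$. An instance of **Model RB($\Gamma$)** is generated as follows.

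*Step 1. Choose uniformly $m=\lfloor rn\ln n\rfloor$ distinct $k$-sets of variables, called scopes.*

*Step 2. Independently for each scope, order its variables at random and impose on them a uniformly chosen member of $\Gamma$.*

We write $Pr(Sat)$ for the probability that the instance has a solution. If $\Gamma$ is random, this probability includes the choice of $\Gamma$. "With high probability" (w.h.p.) means with probability tending to 1, and all estimates are for large $n$. The model *has its transition at $r_{cr}$* if $Pr(Sat)\to1$ for every constant $r<r_{cr}$ and $Pr(Sat)\to0$ for every constant $r>r_{cr}$.

**Definition 1.** A *random language* consists of $L\le n^{O(1)}$ independent relations, each forbidding a uniformly chosen set of $\lceil pd^k\rceil$ tuples. A *loopless random language* is obtained from it by also forbidding every constant tuple $(a,\dots,a)$ in every relation.

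**Definition 2.** Let $x$ be uniform in $D^k$, and let $x^{i\to a}$ be $x$ with its $i$th entry replaced by $a$. A relation $R$ is *$\delta$-uniform* if, for all positions $i\ne j$ and all values $a\ne b$:

- (U1) $|Pr(x^{i\to a}\in R)-q|\le\delta$;
- (U2) $|Pr(x^{i\to a}\in R\text{ and }x^{i\to b}\in R)-q^2|\le\delta$;
- (U3) if $k\ge3$, then $|Pr(x\in R\mid x_i=a,\ x_j=b)-q|\le\delta$.

A language is *quasirandom* if, for some constant $0<\gamma\le1$, all its relations are $d^{-\gamma}$-uniform.

These are degree and codegree conditions in the style of Chung, Graham and Wilson (1989). They say nothing about how different members of $\Gamma$ are related. Finally, put
$$L_{cr}=\frac{\ln d}{\ln(1/q)}=(r_{cr}+o(1))\ln n .$$

## 3. Main Results

**Theorem 1.** *If $\Gamma$ is quasirandom and $r<r_{cr}$ is a constant, then $Pr(Sat)\to1$.*

So sharing quasirandom relations can only delay the transition. The next three theorems say how many relations are needed to prevent this.

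**Theorem 2.** *Let $\Gamma$ be a random language.*

*(a) If $L-L_{cr}\to-\infty$, then w.h.p. every instance over $\Gamma$ is satisfiable.*

*(b) If $(L-L_{cr})/\ln\ln n\to+\infty$, then the model has its transition at $r_{cr}$.*

**Theorem 3.** *Let $\Gamma$ be a loopless random language and put $\xi=\dfrac{\ln\ln n}{(k-1)L}$. For every constant $0<\varepsilon_0<1$, with $r$ allowed to depend on $n$,*
$$Pr(Sat)\to1\quad\text{when } r\le(1-\varepsilon_0)\,r_{cr}\max\{1,\xi\},\tag{1}$$
$$Pr(Sat)\to0\quad\text{when } r\ge(1+\varepsilon_0)\,r_{cr}\big(1+\xi^{1/(k-1)}\big)^{k-1}.\tag{2}$$

Thus the transition is at $r_{cr}$ if $L/\ln\ln n\to\infty$, and is not there if $\limsup L/\ln\ln n<1/(k-1)$. If $L=o(\ln\ln n)$, the two bounds meet at $(1+o(1))\xi r_{cr}$.

**Theorem 4.** *Let $L^*=\lceil1/(2p)\rceil$ if $k=2$, and $L^*=1$ if $k\ge3$.*

*(a) There is a quasirandom language of $L^*$ relations for which the model has its transition at $r_{cr}$.*

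*(b) For $k=2$ and every quasirandom language of fewer than $L^*$ relations, there is a constant $\varepsilon>0$ such that $Pr(Sat)\to1$ whenever $r\le\varepsilon\ln\ln n$. In particular, there is no transition at any constant $r$.*

## 4. Proof of Theorem 1

Choose constants $r'>r$ and $\varepsilon>0$ with $\kappa:=(1+\varepsilon)r'/r_{cr}<1$. Put
$$c=r'\ln n,\qquad \pi=cn\Big/\binom nk=O(c/n),\qquad \eta=c^{-16},\qquad\delta=d^{-\gamma}.$$
Let each $k$-set be a scope independently with probability $\pi$. W.h.p. this gives at least $m$ constraints, so it suffices to prove that this instance is w.h.p. satisfiable.

Replace $\Gamma$ by the list of all $k!L$ coordinate permutations of its members. Each scope can then be written in increasing order. We write $\sigma_e$ for the tuple that an assignment $\sigma$ puts on a set $e$, and $E_R$ for the average over $R\in\Gamma$. Norms are $L^2$ norms for uniform probability measures.

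We apply the second moment method to a weighted count of solutions. The idea of choosing weights that balance the marginals comes from Achlioptas and Peres (2004).

### 4.1 The weights

We start with an inequality of Bombieri (1971), which also yields the Johnson bound of coding theory.

**Lemma 1.** *Let $u_a$, $a\in X$, be vectors with $\|u_a\|\le B$ and $|\langle u_a,u_b\rangle|\le\theta$ for $a\ne b$. Then $\sum_{a\in X}\langle u_a,g\rangle^2\le(B^2+\theta|X|)\|g\|^2$ for every vector $g$.*

*Proof.* The squared norm of the map $g\mapsto(\langle u_a,g\rangle)_a$ is the largest eigenvalue of the Gram matrix. This is at most its largest absolute row sum. ∎

Let $x_{-i}$ be $x$ without its $i$th entry. By (U1) and (U2), the $d$ functions $x_{-i}\mapsto1_R(x^{i\to a})-q$ have pairwise inner products at most $3\delta$ in absolute value. Since $1/d\le\delta$, Lemma 1 and Cauchy–Schwarz give
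$$\big|E[(1_R(x)-q)f(x_i)g(x_{-i})]\big|\le2\sqrt\delta\,\|f\|\,\|g\|.\tag{3}$$

**Lemma 2.** *For each $R\in\Gamma$ there is a function $w_R$ that vanishes outside $R$, equals $1/q+O(\delta)$ on $R$, and has $E[w_R\mid x_i=a]=1$ for all $i$ and $a$.*

*Proof.* Let $\mathcal A$ be the space of functions $g(x)=g_0+\sum_ig_i(x_i)$ with $g_0$ constant and $Eg_i=0$. Then $\|g\|^2=g_0^2+\sum_i\|g_i\|^2$. Expand $g^2$, and apply (U1) to the terms involving at most one coordinate and (3) to the others. This gives
$$E[1_Rg^2]=(q+O(\sqrt\delta))\|g\|^2\ge\tfrac q2\|g\|^2 .$$
By (U1), the functional $h\mapsto E[(1-1_R/q)h]$ has norm $O(\delta)$ on $\mathcal A$. Hence some $g\in\mathcal A$ with $\|g\|=O(\delta)$ satisfies $E[1_Rgh]=E[(1-1_R/q)h]$ for all $h\in\mathcal A$.

Put $w_R=1_R\cdot(1/q+g)$, so that $E[w_Rh]=Eh$ on $\mathcal A$. Taking $h=1[x_i=a]$ gives the required marginals. The same identity reads
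$$1=Pr(x^{i\to a}\in R)\,\big(1/q+g_0+g_i(a)\big)+O\Big(\sum_{j\ne i}\|g_j\|\Big),$$
so $g_i(a)=O(\delta)$ for all $i$ and $a$. ∎

Choose the weights compatibly with coordinate permutations. Define
$$S_R=w_R-1,\qquad\bar S=E_RS_R,\qquad K(x,x')=E_R[S_R(x)S_R(x')]+\frac{\pi}{1-\pi}\bar S(x)\bar S(x').$$
We regard $K$ as a symmetric function of the $k$ pairs $z_i=(x_i,x_i')$. Let $B\ge1$ be a constant bounding $|S_R|$ and $|K|$. For independent uniform $z_i$ and some $\zeta=n^{-\Omega(1)}$, we have:

- (K1) $E[K\mid z_i]=0$;
- (K2) if $k=2$, then $|E[K(z_1,z_2)f(z_1)g(z_2)]|\le\zeta\|f\|\|g\|$;
- (K3) if $k\ge3$, then $E\big|E[K\mid z_1,z_2]\big|\le\zeta$.

Property (K1) follows from Lemma 2. For the others, note that $S_R=(1_R-q)/q+O(\delta)$ pointwise. Then (K2) follows from (3), because operator norms multiply under tensor products. Property (K3) follows from (U3), because $x_1=x_2$ has probability $1/d$.

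For a $k$-set $e$ and an assignment $\sigma$, put
$$\ell_e(\sigma)=\begin{cases}w_R(\sigma_e)&\text{if $e$ is a scope with relation }R,\\[2pt] 1-\frac{\pi}{1-\pi}\bar S(\sigma_e)&\text{if $e$ is not a scope,}\end{cases}\qquad W_\sigma=\prod_e\ell_e(\sigma).$$
The factors are nonnegative and independent, and $W_\sigma=0$ unless $\sigma$ is a solution. Direct calculation gives
$$E\,\ell_e(\sigma)=1,\qquad E[\ell_e(\sigma)\ell_e(\sigma')]=1+\pi K(\sigma_e,\sigma'_e).\tag{4}$$

### 4.2 The first moment

Let $R$ be uniform in $\Gamma$ and let $f$ be a uniform $(k-1)$-set of variables. Given $\sigma$, associate with each value $a$ the vector
$$u_a(R,f)=S_R(a,\sigma_f).$$
Call $\sigma$ *good* if $|\langle u_a,u_b\rangle|\le\eta^3$ for all $a\ne b$, and no value is used more than $\eta^3n$ times.

A uniform $\sigma$ is w.h.p. good. Indeed, each of these inner products and each value's frequency has mean $O(\delta)$, and changes by $O(1/n)$ when one variable changes. By the bounded differences inequality, the failure probability is $O(d^2)e^{-\Omega(\eta^6n)}$.

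For good $\sigma$ and any function $g$ with $|g|\le B$, Lemma 1 gives the list-size bound
$$\#\{a:|\langle u_a,g\rangle|\ge\eta\}\le2B^4\eta^{-2}.\tag{5}$$

Put $N=\binom n{k-1}$, so that $\pi N=O(c)$. For a set $A$ of variables, let $g=1[f\subseteq A]$. By symmetry,
$$k\sum_{e\subseteq A}\bar S(\sigma_e)=N\sum_{v\in A}\big(\langle u_{\sigma_v},g\rangle+O(1/n)\big).$$
The values counted in (5) are used by $O(\eta n)$ variables. Hence, for good $\sigma$ and every $A$,
$$\pi\Big|\sum_{e\subseteq A}\bar S(\sigma_e)\Big|=O(\eta cn)=O(n/c^{15}).\tag{6}$$

Call $A$ *large* if $|A|\ge n/c^{15}$. The number of large sets of size $s$ is at most $(3c^{15})^s=d^{o(s)}$. Let $\mathcal E$ be the event that every large $A$ contains at most $(1+\varepsilon)c|A|$ scopes, and define
$$W=1_{\mathcal E}\cdot d^{-n}\sum_{\sigma\text{ good}}W_\sigma .$$

Fix a good $\sigma$. Under the probability measure with density $W_\sigma$, the sets $e$ are scopes independently, with probabilities $\pi(1+\bar S(\sigma_e))$. By (6), a large $A$ then contains at most $(1+o(1))c|A|$ scopes in expectation. By the Chernoff bound, it violates $\mathcal E$ with probability $e^{-\Omega(c|A|)}$. A union bound gives $E[1_{\mathcal E}W_\sigma]=1-o(1)$, uniformly in $\sigma$. Therefore
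$$E(W)=1-o(1).\tag{7}$$

### 4.3 A counting estimate

Let $\sigma,\sigma'$ be independent uniform assignments, and put $z_v=(\sigma_v,\sigma'_v)$. For a sequence $\mathbf e=(e_1,\dots,e_j)$ of $k$-sets, let $t(\mathbf e)=E\prod_iK(z_{e_i})$. Two terms of $\mathbf e$ are *twins* if they are equal and meet no other term. Put
$$T_j=\pi^j\sum_{\mathbf e\text{ without twins}}|t(\mathbf e)|,\qquad T_0=1,\qquad y=\lceil n/c^{13}\rceil,\qquad\Delta=4y .$$

**Lemma 3.** *There is a constant $C$ such that $T_j\le(Cj/c)^j$ for $1\le j\le\Delta$.*

*Proof.* Let $n_v$ be the number of terms containing the variable $v$. Call $v$ *shared* if $n_v\ge2$, and let $s_i$ be the number of shared variables in $e_i$. By (K1), $t(\mathbf e)=0$ unless every $s_i\ge2$, which we now assume. Define $\nu$ by $|\bigcup_ie_i|=kj-(j+\nu)$. Double counting gives
$$2\nu=\sum_i(s_i-2)+\sum_{v\text{ shared}}(n_v-2).$$
Call a term *plain* if it has exactly two shared variables and both have $n_v=2$. Since $n_v\le3(n_v-2)$ when $n_v\ge3$, at most $6\nu$ terms are not plain.

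Call two terms *neighbours* if they meet. A plain term has at most two neighbours, and any term has at most $k$ plain neighbours. So we can greedily select at least $(j-6\nu)_+/(2k+1)$ plain terms, no two of which meet or have a common neighbour.

Condition on all $z_v$ outside the selected terms. Group the factor of each selected term $e$ with the factors of its neighbours. The groups are conditionally independent. Each has the form $K(z_e)\Phi(z_v,z_{v'})$, where $v,v'$ are the shared variables of $e$.

For $k\ge3$ we apply (K3) to each group. For $k=2$, the absence of twins means that $v$ and $v'$ lie in different neighbours. Then $\Phi$ is a function of $z_v$ times a function of $z_{v'}$, and (K2) applies. In both cases each group gains a factor $\zeta$, so
$$|t(\mathbf e)|\le B^j\zeta^{(j-6\nu)_+/(2k+1)}\le B^jc^{-2(j-6\nu)_+}.$$

Now take $\mathbf e$ uniformly at random and reveal its $kj$ variables one at a time. Each repeats an earlier one with conditional probability at most $2kj/n$, which is at most $c^{-12}$. A given value of $\nu$ requires $j+\nu$ repeats, so it has probability at most $2^{kj}(2kj/n)^jc^{-12\nu}$.

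There are at most $kj$ values of $\nu$, and $12\nu+2(j-6\nu)_+\ge2j$. Hence
$$T_j\le(cn)^j\cdot kj\cdot2^{kj}(2kj/n)^jB^jc^{-2j}\le(Cj/c)^j.\qquad∎$$

### 4.4 The second moment

For an assignment pair $(\sigma,\sigma')$, put
$$Y=\pi\sum_eK(z_e),\qquad\Pi=\prod_e(1+\pi K(z_e)).$$
By (4), $\Pi=E[W_\sigma W_{\sigma'}]$, the expectation being over the instance. We split
$$E(W^2)=d^{-2n}\sum_{\sigma,\sigma'\text{ good}}E[1_{\mathcal E}W_\sigma W_{\sigma'}]$$
according to the value of $Y$.

**Case 1: $Y<-y$.** Here $\Pi\le e^Y\le e^{-y}$, so the contribution is $o(1)$.

**Case 2: $|Y|\le y$.** The contribution is at most $E[\Pi\,1_{|Y|\le y}]$, where expectations in this case are over a uniform pair $(\sigma,\sigma')$.

Let $\Pi_j$ be the $j$th elementary symmetric polynomial in the numbers $\pi K(z_e)$, and let $P=\sum_{j=0}^{\Delta}\Pi_j$. Lemma 3 gives $|E\Pi_j|\le T_j/j!\le(3C/c)^j$ for $1\le j\le\Delta$. Thus $E(P)=1+o(1)$.

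Put $Q=B^2\pi^2\binom nk=O(c^2)$. Every sequence splits into pairs of twins and a remainder without twins, and $t$ factorizes accordingly. There are at most $\binom\Delta{2i}\Delta^i$ ways to position $i$ pairs of twins, and each pair contributes at most $Q$. Therefore
$$E(Y^\Delta)\le\sum_i\binom\Delta{2i}(\Delta Q)^i(C\Delta/c)^{\Delta-2i}\le\big(\sqrt{\Delta Q}+C\Delta/c\big)^\Delta=(o(y))^\Delta.\tag{8}$$

Next we bound $\Pi_j$ by the first two power sums, as in Gopalan and Yehudayoff (2014). Every complex $u$ satisfies $|1+u|\le\exp(\mathrm{Re}\,u+|u|^2/2)$. Cauchy's estimate for the polynomial $\prod_e(1+u\pi K(z_e))$ on the circle $|u|=\rho$ gives
$$|\Pi_j|\le\rho^{-j}\exp(\rho|Y|+\rho^2Q/2).$$
If $|Y|\le y$, take $\rho=2$ to get $|\Pi-P|\le2^{-4y}e^{2y+2Q}=o(1)$. If $|Y|>y$, take $\rho=y/|Y|$ to get $|P|\le(\Delta+1)e^{y+Q}(Y/y)^\Delta$. By (8), it follows that $E[|P|\,1_{|Y|>y}]=o(1)$. Together these give
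$$E[\Pi\,1_{|Y|\le y}]=E(P)+o(1)=1+o(1).$$

**Case 3: $Y>y$.** Start with $A$ equal to the set of all variables. While some $v\in A$ satisfies
$$\sum_{e:\ v\in e\subseteq A}K(z_e)\le4\eta N,$$
delete the first such $v$. Call the final set $A$ the *core* of the pair.

Each $e\not\subseteq A$ is counted in exactly one deletion, so
$$\pi\sum_{e\not\subseteq A}K(z_e)\le4\eta\pi Nn=O(n/c^{15}).\tag{9}$$
Consequently $n/c^{13}<Y\le Bc|A|+O(n/c^{15})$, and the core is large.

We first bound the contribution of one good pair. On $\mathcal E$, Lemma 2 and (6) give
$$\prod_{e\subseteq A}\ell_e(\sigma)\le\big(1/q+o(1)\big)^{(1+\varepsilon)c|A|}\prod_{e\subseteq A}\Big(1-\frac{\pi}{1-\pi}\bar S(\sigma_e)\Big)\le d^{(\kappa+o(1))|A|}.$$
By (4) and (9), the product of all remaining factors of $W_\sigma W_{\sigma'}$ has expectation $\prod_{e\not\subseteq A}(1+\pi K(z_e))\le e^{O(|A|)}$. Hence
$$E[1_{\mathcal E}W_\sigma W_{\sigma'}]\le d^{(\kappa+o(1))|A|}.\tag{10}$$

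Now fix $\sigma'$ and a large set $A$. We count the good $\sigma$ for which the pair has core $A$. For $v\in A$, put
$$g_v(R,f)=S_R(\sigma'_v,\sigma'_f)\,1[f\subseteq A\setminus\{v\}].$$
Since $v$ cannot be deleted, $\langle u_{\sigma_v},g_v\rangle\ge4\eta-O(\pi)\ge3\eta$. By (5), this confines $\sigma_v$ to a short list. However, the list itself depends on $\sigma$. We remove this dependence by exhaustive sampling, an idea of Arora, Karger and Karpinski (1999).

Let $T=\lceil\eta^{-3}\rceil$. There are $(k-1)$-sets $f_1,\dots,f_T$ such that, for all $a\in D$ and $v\in A$, the number
$$\phi(a,v)=\frac1T\sum_{i=1}^TE_R[u_a(R,f_i)g_v(R,f_i)]$$
is within $\eta$ of $\langle u_a,g_v\rangle$. Indeed, by Hoeffding's inequality, independent uniform sets fail with probability at most $2nd\,e^{-\Omega(\eta^2T)}<1$.

The list $X_v=\{a:\phi(a,v)\ge2\eta\}$ contains $\sigma_v$, and by (5) it has at most $2B^4\eta^{-2}$ members. Given $\sigma'$ and $A$, all the lists are determined by the sets $f_i$ and the values of $\sigma$ on them. So the number of possible $\sigma$ is at most
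$$(nd)^{kT}\,(2B^4\eta^{-2})^{|A|}\,d^{\,n-|A|}=d^{\,n-(1-o(1))|A|}.\tag{11}$$
Summing over $\sigma'$ and $A$, we see from (10) and (11) that Case 3 contributes at most
$$\sum_{s\ge n/c^{15}}d^{-(1-\kappa-o(1))s}=o(1).$$

The three cases give $E(W^2)\le1+o(1)$. With (7), we obtain $Pr(W>0)\ge E(W)^2/E(W^2)\to1$. This proves Theorem 1. ∎

## 5. Proof of Theorems 2, 3 and 4

In this section $c=m/n$, so that $c/L_{cr}=(1+o(1))r/r_{cr}$. Since $Pr(Sat)$ is nonincreasing in $r$, we may always take $r$ at the boundary of the stated range. In particular, $c\to\infty$ and $c\le\ln^2n$.

### 5.1 Preliminaries

A *clique* of $\Gamma$ is a set of values such that every nonconstant tuple over it lies in every relation. Suppose that the variables can be coloured with $j$ colours so that no scope is monochromatic. Then any clique of size $j$ yields a solution. We use the following result of Łuczak (1991) for $k=2$ and of Krivelevich and Sudakov (1998) for $k\ge3$.

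**Colouring Theorem.** *If $c\to\infty$ and $c\le\ln^2n$, then w.h.p. a random $k$-uniform hypergraph with $n$ vertices and $cn$ edges can be coloured, with no monochromatic edge, using $(1+o(1))\big((k-1)c/\ln c\big)^{1/(k-1)}$ colours.*

To prove unsatisfiability we apply the first moment method to parts of the instance. For a distribution $\mu$ on $D$, let
$$F(\mu)=E_R\,\mu^{\otimes k}(D^k\setminus R).$$
Given an assignment, $\mu_A$ denotes the distribution of its value at a uniform variable of $A$.

**Lemma 4.** *Fix any language and a constant $\varepsilon>0$. Let $\ln^{-2}n\le\beta\le p$, and let $h$ be a positive integer with $h=d$ or $h\le\ln^3n$. W.h.p. the following holds. If a solution takes at most $h$ values on a set $A$ of $sn\ge\varepsilon n$ variables, and $F(\mu_A)\ge\beta$, then*
$$s^{k-1}c\,\ln\frac1{1-\beta}<(1+\varepsilon)\ln h+\frac2\varepsilon.\tag{12}$$

*Proof.* First choose the $m$ scopes independently. By the Chernoff bound, except with probability $e^{-n}$, every set of $sn\ge\varepsilon n$ variables contains at least $(1-o(1))s^km$ scopes.

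Fix a set $A$ for which (12) fails, and an assignment on $A$ with $F(\mu_A)\ge\beta$. Condition on which constraints lie inside $A$. They are violated independently, each with probability at least $\beta-O(1/n)$. So the probability that there are at least $(1-o(1))s^km$ of them and all are satisfied is at most
$$(1-\beta)^{(1-o(1))s^km}\le h^{-sn}e^{-1.9n}.$$
There are at most $2^n$ sets $A$, each with at most $\binom dhh^{sn}=e^{o(n)}h^{sn}$ such assignments. The total failure probability is therefore at most $2e^{-n}$.

Finally, condition on the scopes being distinct. This event has probability $e^{-O(c^2)}$, so the failure probability remains $o(1)$. ∎

For an integer $J$, call $\Gamma$ *$(J,\varepsilon)$-tight* if $F(\mu)\ge p-\varepsilon$ whenever $\max_a\mu(a)\le1/J$. Call a value *popular* in an assignment if it is used at least $\varepsilon n/J$ times. There are at most $J/\varepsilon$ popular values. Constants in $O(\varepsilon)$ below depend only on $k$ and $p$.

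**Lemma 5.** *Let $\varepsilon>0$ be a small constant, let $\Gamma$ be $(J,\varepsilon)$-tight, and let $c\ge L_{cr}$. W.h.p., in every solution the fraction $s$ of variables with popular values satisfies*
$$s\ge1-(L_{cr}/c)^{1/(k-1)}-O(\varepsilon).\tag{13}$$
*In particular, $s\ge\varepsilon$ if $r>r_{cr}$ is a constant and $\varepsilon$ is small enough.*

*Proof.* Let $A'$ be the set of the other variables. We may assume $|A'|\ge\varepsilon n$. Then $\max\mu_{A'}\le1/J$, so $F(\mu_{A'})\ge p-\varepsilon$. Lemma 4 with $h=d$ gives $(1-s)^{k-1}c\le(1+O(\varepsilon))L_{cr}$. ∎

Chernoff bounds remain valid for sampling without replacement (Hoeffding, 1963). So in a random language, among $t$ specified pairs (relation, tuple) and for $\beta<p$,
$$Pr(\text{at most $\beta t$ are forbidden})\le e^{-tI(\beta)},\qquad I(\beta)=\beta\ln\frac\beta p+(1-\beta)\ln\frac{1-\beta}q.\tag{14}$$
Here $I(\beta)\ge2(p-\beta)^2$, and $I(\beta)=\ln(1/q)-O(\beta\ln(1/\beta))$ as $\beta\to0$.

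**Lemma 6.** *A random language is w.h.p. quasirandom with $\gamma=1/4$. It is w.h.p. $(J,\varepsilon)$-tight if $2\varepsilon^2LJ^{k-1}\ge(k+1)\ln d$, where $\varepsilon<p$ may depend on $n$. Both statements remain true if we also forbid all constant tuples, or all tuples with $x_1=x_2$.*

*Proof.* First forbid tuples independently with probability $p$. Each quantity in (U1)–(U3) is then an average of at least $d$ independent indicators. It deviates by $d^{-1/3}$ with probability at most $2e^{-2d^{1/3}}$. Conditioning one relation on its size costs a polynomial factor, and so does the union bound over all conditions and relations. The additional forbidden tuples change each quantity by $O(1/d)$.

A distribution with $\max\mu\le1/J$ is a mixture of uniform distributions on $J$-sets. So for tightness it suffices that every box $X_1\times\dots\times X_k$ with sides of size $J$ has forbidden fraction at least $p-\varepsilon$, averaged over $\Gamma$. By (14), this fails with probability at most $d^{kJ}e^{-2\varepsilon^2LJ^k}\le d^{-J}$. Forbidding more tuples only increases $F$. ∎

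### 5.2 Proof of Theorem 2

(a) Count the values $a$ for which $(a,\dots,a)$ lies in all $L$ relations. The mean is $(1+o(1))dq^L\to\infty$, and the indicators are pairwise negatively correlated. By Chebyshev's inequality, such a value exists w.h.p. Assigning it to every variable satisfies every instance.

(b) For $r<r_{cr}$, apply Lemma 6 and Theorem 1. Now let $r>r_{cr}$ and take $\varepsilon$ small. Since $L\ge L_{cr}$, Lemma 6 gives $(J,\varepsilon)$-tightness for a constant $J$. By Lemma 5, w.h.p. every solution uses some value at least $\theta n$ times, where $\theta=\varepsilon/J$.

Put $\beta=2\theta^{-k}/L_{cr}$. By (14), the probability that some constant tuple is forbidden by at most $\beta L$ relations is at most
$$d\exp\Big(-L\ln\tfrac1q\,\Big(1-O\Big(\frac{\ln\ln n}{L_{cr}}\Big)\Big)\Big).$$
This tends to 0 because $(L-L_{cr})/\ln\ln n\to\infty$. So w.h.p. $F(\mu)\ge\beta$ for every point mass $\mu$.

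Apply Lemma 4 with $h=1$ and with $\theta$ in place of $\varepsilon$. A solution would imply $\theta^{k-1}c\beta<2/\theta$, that is, $c<L_{cr}$. This is false, so w.h.p. there is no solution. ∎

### 5.3 Proof of Theorem 3

Put $\omega=(L_{cr}/L)^{1/(k-1)}$.

**Proof of (1).** We may treat the $n$ with $\xi\le1$ and those with $\xi>1$ separately. For $\xi\le1$, apply Lemma 6 and Theorem 1.

For $\xi>1$ we have $L\le\ln\ln n$ and $\omega\to\infty$. We find a clique by the usual second moment argument (Bollobás & Erdős, 1976). Fix a small $\varepsilon>0$, put $j=\lfloor(1-\varepsilon)\omega\rfloor$, and let $Z$ count the cliques of size $j$.

Any $t\le2j^k$ given nonconstant tuples lie in all relations with probability $(1+o(1))q^{Lt}$. Two random $j$-sets share $i$ values with probability at most $(j^2/d)^i$. Also $q^{-Li^{k-1}}\le d^{1-\varepsilon}$ for $i\le j$. Hence
$$\frac{E(Z^2)}{E(Z)^2}\le(1+o(1))\sum_{i=0}^j\Big(\frac{j^2}d\Big)^iq^{-Li^k}\le(1+o(1))\sum_{i\ge0}(j^2d^{-\varepsilon})^i=1+o(1).$$
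So a clique of size $j$ exists w.h.p.

At $r=(1-\varepsilon_0)\xi r_{cr}$ we have $\ln c\sim\ln\ln n$. The Colouring Theorem then uses $(1+o(1))(1-\varepsilon_0)^{1/(k-1)}\omega$ colours. This is at most $j$ when $\varepsilon$ is small enough, which proves (1).

**Proof of (2).** Fix a small $\varepsilon>0$ and put $j=\lceil(1+\varepsilon)\omega\rceil$, so that $Lj^{k-1}\ge(1+\varepsilon)L_{cr}$. By Lemma 6, $\Gamma$ is w.h.p. $(J,\varepsilon)$-tight with $J=Mj$, for an integer constant $M=M(\varepsilon)$.

Choose a constant $\beta_0\in(0,p)$ with $(1+\varepsilon)I(\beta_0)>\ln(1/q)$. By (14), except with probability $d^je^{-Lj^kI(\beta_0)}=o(1)$, every set of $j$ values spans at least $\beta_0Lj^k$ forbidden pairs (relation, tuple).

Consider a solution. Let $A$ be the set of the $sn$ variables with popular values, and suppose that $s\ge\varepsilon$. There are two possibilities.

- If at least $j$ values are popular, each has $\mu_A(a)\ge\varepsilon/J$. Then $F(\mu_A)\ge\beta_0(\varepsilon/M)^k$, a positive constant.
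- Otherwise at most $(1+\varepsilon)\omega$ values are popular. Constant tuples are forbidden, so $F(\mu_A)\ge\sum_a\mu_A(a)^k\ge((1+\varepsilon)\omega)^{1-k}$.

Apply Lemma 4 with $\beta$ the smaller of these two bounds and $h=\lfloor J/\varepsilon\rfloor$. Since $\ln h\le(1+o(1))\ln\ln n/(k-1)$, we get
$$s^{k-1}c\le(1+O(\varepsilon))\,\xi L_{cr}+o(\ln n).$$
So $s\le(\xi L_{cr}/c)^{1/(k-1)}+O(\varepsilon)$, and this bound also holds when $s<\varepsilon$. Combining it with (13) gives
$$1\le\big(1+\xi^{1/(k-1)}\big)(L_{cr}/c)^{1/(k-1)}+O(\varepsilon)\le(1+\varepsilon_0)^{-1/(k-1)}+O(\varepsilon).$$
This is false for small $\varepsilon$, so w.h.p. there is no solution. ∎

### 5.4 Proof of Theorem 4

Put $\varepsilon_n=1/\ln\ln d$. In part (a), Theorem 1 covers $r<r_{cr}$ once the language is shown to be quasirandom.

**(a) for $k\ge3$.** Take a random language with $L=1$ and also forbid all tuples with $x_1=x_2$. Put $J=\lceil(\ln d)^{2/3}\rceil$. By Lemma 6, we can fix an outcome that is quasirandom and $(J,\varepsilon_n)$-tight.

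Let $r>r_{cr}$ and let $\varepsilon$ be a small constant. By Lemma 5, w.h.p. every solution takes at most $J/\varepsilon$ values on some set $A$ of at least $\varepsilon n$ variables. Then $F(\mu_A)\ge\sum_a\mu_A(a)^2\ge\varepsilon/J$. Lemma 4 gives $c=O(J\ln J)=o(\ln n)$, a contradiction.

**(a) for $k=2$.** Let $L=\lceil1/(2p)\rceil$. For each pair of values $a<b$, choose $\theta_{ab}$ independently and uniformly on the circle $\mathbb R/\mathbb Z$, and put $\theta_{ba}=\theta_{ab}+\frac12$. For $0\le i<L$, let $R_i$ forbid $(a,b)$ exactly when
$$a=b\quad\text{or}\quad\theta_{ab}\in\Big[\frac i{2L},\ \frac i{2L}+p\Big).$$
Since $p\ge1/(2L)$, these arcs cover $[0,\frac12)$, which contains one of $\theta_{ab}$ and $\theta_{ba}$. So for all $a$ and $b$, some relation forbids $(a,b)$ or $(b,a)$. It follows that
$$F(\mu)\ge\frac1{2L}\quad\text{for every }\mu.\tag{15}$$

Apart from at most two terms, the quantities in (U1) and (U2) are averages of independent indicators with means $q$ and $q^2$. So the language is w.h.p. quasirandom.

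Put $J=\lceil\ln^2d\rceil$. The forbidden fraction of a $J\times J$ box has mean at least $p$. It is a sum of at most $J^2$ independent terms in $[0,2/J^2]$, one for each unordered pair of values. By Hoeffding's inequality, $(J,\varepsilon_n)$-tightness fails with probability at most $d^{2J}e^{-\varepsilon_n^2J^2/2}=o(1)$. Fix an outcome that is quasirandom and tight.

For $r>r_{cr}$, Lemma 5, Lemma 4 and (15) show that w.h.p. a solution would force $c=O(\ln\ln n)$. This is again a contradiction.

**(b).** Now $\theta:=1-2Lp$ is bounded below by a positive constant. Join distinct values $a$ and $b$ if both $(a,b)$ and $(b,a)$ lie in every relation.

By (3), each relation forbids at most $p|X|^2+2\sqrt\delta\,d|X|$ pairs of $X\times X$. If $|X|\ge d^{1-\gamma/3}$, the number of ordered pairs in $X\times X$ that are not joined is therefore at most
$$2L\big(p|X|^2+2d^{1-\gamma/2}|X|\big)+|X|\le(1-\theta/2)|X|^2.$$
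So some $a\in X$ is joined to at least $\theta|X|/2$ values of $X$.

Starting from $X=D$, repeatedly select such an $a$ and replace $X$ by the values of $X$ joined to $a$. The selected values form a clique of size at least $\gamma\ln d/(3\ln(2/\theta))=\Omega(\ln n)$. At $r=\varepsilon\ln\ln n$, the Colouring Theorem uses $(\varepsilon+o(1))\ln n$ colours. For small $\varepsilon$ the clique is large enough, and the instance is w.h.p. satisfiable. ∎

## 6. The Relation between Model RB($\Gamma$) and Model RB

With a random language of $n^3$ relations, w.h.p. no member is drawn twice. We then obtain Model RB with distinct scopes. Theorem 2 shows that the transition stays in place until each relation is being reused about $n$ times.

Xu and Li allow scopes to repeat. For $k\ge3$ this makes no difference, since w.h.p. no scope repeats. For $k=2$ there are $\Theta(\ln^2n)$ repeats in expectation, and our theorems concern the version without them. The distinction matters in Theorem 4(a): when $p\ge1/2$, the relation constructed there cannot hold in both directions on one pair of variables.

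For $p=1/2$ the single relation can be made explicit in every arity. Let $d$ be a prime with $d\equiv3\pmod4$, let $\chi$ be the quadratic character modulo $d$, and put
$$V(x)=\prod_{i<j}(x_j-x_i),\qquad R=\{x\in\mathbb F_d^k:\chi(V(x))=1\}.$$
Then $1_R=(1+\chi(V))/2$ on tuples with distinct entries, and the other tuples contribute $O(1/d)$ to (U1)–(U3). Leave one unconditioned coordinate free. Except with probability $O(1/d)$ over the others, neither $V$ nor $V(x^{i\to a})V(x^{i\to b})$ is a constant times a square as a polynomial in that coordinate. Weil's bound $|\sum_t\chi(g(t))|\le(\deg g-1)\sqrt d$ for such polynomials $g$ shows that $R$ is $O(d^{-1/2})$-uniform. So Theorem 1 applies.

Exchanging two coordinates changes the sign of $V$, and $\chi(-1)=-1$. Hence any assignment satisfies a randomly ordered constraint with probability at most $1/2$. This gives $Pr(Sat)\le d^n2^{-m}$, so the transition is at $r_{cr}=\alpha/\ln2$.

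## 7. Conclusions and Future Work

The exact transition of Model RB survives a reduction from $rn\ln n$ independent relations to $(r_{cr}+o(1))\ln n$, and the constant cannot be improved. The obstruction at that point is a constant solution. Once constant tuples are removed, the next obstruction is a clique of values large enough to colour the instance, and it appears when the number of relations has order $\ln\ln n$. Quasirandom languages can avoid both obstructions with $\lceil1/(2p)\rceil$ binary relations, and no fewer, or with one relation of higher arity.

Three questions remain open. The bounds of Theorem 3 differ by a constant factor when $L=\Theta(\ln\ln n)$. Theorem 2 leaves a window of $O(\ln\ln n)$ relations at $L_{cr}$. Finally, we have proved nothing about running times, and it would be useful to know whether the resolution lower bounds of Xu and Li (2006) persist for the small languages constructed here.
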